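# Robinson's implicit function theorem with multiple solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The metric form of Robinson's implicit function theorem concerns the inclusion $x\in\mathbf M(h(p,x))$ in a complete metric space, where $\mathbf M$ has a single-valued localization with Lipschitz constant $\gamma$, the function $h$ has Lipschitz constant $\lambda$ in $x$, and $\gamma\lambda<1$. We remove the assumption of single-valuedness. If the localization is Lipschitz and has at most $n$ values, the number of nearby solutions is bounded in terms of $n$ and $\gamma\lambda$, and by $2^{n-1}$ when $\gamma\lambda<1/3$. If it is a Lipschitz function into unordered $n$-tuples, and either $n\gamma\lambda<1$ or $h$ takes values in a normed space, there are exactly $n$ nearby solutions counted with multiplicity, and they obey estimates of Robinson's type. The bound $2^{n-1}$ is attained, and the threshold in $n\gamma\lambda<1$ cannot be raised for general metric spaces.

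**Keywords:** implicit function, multiplicity, Aubin property, set-valued contraction, variational inequality.

## 1. Robinson's theorem and uniqueness

All metrics are denoted by $d$, the closed ball of radius $a$ around $x$ by $\mathbb B_a(x)$, and the cardinality of a set $S$ by $\#S$. A *localization* of $\mathbf M:Y\rightrightarrows X$ around a point $(\bar y,\bar x)$ of its graph is a mapping $V\ni y\mapsto\mathbf M(y)\cap U$, where $U$ and $V$ are neighborhoods of $\bar x$ and $\bar y$. The mapping $\mathbf M$ has the *Aubin property* there, with constant $\gamma$, if for some such neighborhoods
$$d(x,\mathbf M(y'))\le\gamma\, d(y,y')\quad\text{for all } y,y'\in V,\ x\in\mathbf M(y)\cap U.$$
For $h:P\times X\to Y$, we write $\operatorname{lip}_xh(\bar p,\bar x)$ for the infimum of the numbers $\lambda$ such that $h(p,\cdot)$ is $\lambda$-Lipschitz on a fixed neighborhood of $\bar x$ for all $p$ near $\bar p$.

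Robinson (1980) studied the variational inequality
$$f(p,x)+N_C(x)\ni0,\tag{1}$$
where $N_C$ is the normal cone mapping of a closed convex set $C$. His hypotheses at a solution $\bar x$ for $\bar p$ were these:

(R1) near $(\bar p,\bar x)$ the Fréchet derivative $\nabla_xf$ exists, and $f$ and $\nabla_xf$ are continuous;

(R2) the inverse of the linearization
$$x\mapsto f(\bar p,\bar x)+\nabla_xf(\bar p,\bar x)(x-\bar x)+N_C(x)\tag{2}$$
has a single-valued Lipschitz localization around $(0,\bar x)$.

He concluded that (1) has a locally unique solution $x(p)$, whose increments are controlled by those of $f$ in $p$. Dontchev (2003, Theorem 2.1) isolated the metric statement behind this result.

**Theorem 1.1** (Dontchev). *Let $X$ be a complete metric space, $Y$ a metric space and $P$ a topological space. Let $h:P\times X\to Y$ be continuous at $(\bar p,\bar x)$, with $\bar y=h(\bar p,\bar x)$ and $\operatorname{lip}_xh(\bar p,\bar x)<\lambda<\gamma^{-1}$. If $\mathbf M:Y\rightrightarrows X$ has a single-valued $\gamma$-Lipschitz localization around $(\bar y,\bar x)$, then*
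$$\mathbf N(p):=\{x\in X\mid x\in\mathbf M(h(p,x))\}\tag{3}$$
*has a single-valued localization $x(\cdot)$ around $(\bar p,\bar x)$, and*
$$d(x(p),x(q))\le(\gamma^{-1}-\lambda)^{-1}d\big(h(p,x(p)),h(q,x(p))\big).\tag{4}$$

Later extensions, such as those in Dontchev and Rockafellar (2014), Izmailov (2014) and Cibulka and Dontchev (2016), admit more general approximations of $f$, but the approximating problems must still be uniquely solvable. Theorems of Lyusternik–Graves type need only the Aubin property; see Lim (1985), Dontchev and Hager (1994) and Ioffe (2015). They give existence and distance estimates, but do not count the solutions.

For (1) in finite dimensions, the Aubin property implies (R2) when $C$ is polyhedral (Dontchev and Rockafellar, 1996) and, more generally, when $C$ is $C^2$-cone reducible (Ma and Sun, 2026). Beyond this class the two properties differ. Ma and Sun construct a semialgebraic convex set in $\mathbb R^3$ for which the solution mapping has the Aubin property and two local values, and their construction can be adapted to any finite number of values. An earlier example for stationary points is in Klatte and Kummer (2002). Ouyang and Milzarek (2026) characterize when such branching is absent for definable prox-regular subdifferentials.

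We prove an implicit function theorem that allows branching. Theorem 2.1 has the spaces, the function $h$ and the constants of Theorem 1.1, and reduces to it for $n=1$. It bounds the number of solutions and gives conditions under which this number, counted with multiplicity, is conserved. Section 3 derives the corresponding form of Robinson's theorem. In particular, for semialgebraic $C\subset\mathbb R^l$, condition (R2) may be replaced by the Aubin property if solutions are counted with multiplicity.

The closest counting results known to us are topological. For maps between Euclidean spaces one can use the Brouwer degree, as in the two 2026 papers above. Maxwell (1957) and Jerrard (1975) developed fixed point theories for mappings with multiplicities on compact polyhedra. Stouti and Maaden (2007) obtained at least $n$ fixed points for compact or condensing $n$-valued mappings. Fixed point sets of set-valued contractions were studied by Schirmer (1970) and Saint Raymond (1994). We have not found the counts of Theorem 2.1 in this literature. Their proof uses no degree theory and no compactness of $X$ or $Y$.

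## 2. Extension to multiple solutions

Let $X^{(n)}$ be the set of unordered $n$-tuples $A=[a_1,\dots,a_n]$ of points of $X$, repetitions allowed, with the *matching distance*
$$\rho(A,B)=\min_\pi\max_i d(a_i,b_{\pi(i)}),$$
where $\pi$ runs over the permutations. Functions into $X^{(n)}$ are the multiple-valued functions of Almgren; see De Lellis and Spadaro (2011).

We identify $A$ with its multiplicity function $A(x)=\#\{i\mid a_i=x\}$, and write $x\in A$ when $A(x)>0$. For any $A:X\to\{0,1,2,\dots\}$ put $|A|=\sum_xA(x)$, so that $A\in X^{(n)}$ means $|A|=n$. For a function $m$ with values in $X^{(n)}$, the multiplicity of $x$ in $m(y)$ is written $m(y;x)$. For mappings whose values are sets, Lipschitz continuity refers to the Pompeiu–Hausdorff distance.

**Definition 2.1.** A localization $V_0\ni y\mapsto\mathbf M(y)\cap U_0$ with $\mathbf M(\bar y)\cap U_0=\{\bar x\}$ is

(i) *$\gamma$-Lipschitz with at most $n$ values* if it is $\gamma$-Lipschitz and each of its values has between $1$ and $n$ elements;

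(ii) *$\gamma$-Lipschitz of multiplicity $n$* if its values are the underlying sets of a $\gamma$-Lipschitz function $m:V_0\to X^{(n)}$.

Property (ii) implies (i). The two coincide for $n\le2$, since for pairs the matching distance equals the Pompeiu–Hausdorff distance.

Property (i) amounts to the Aubin property together with a bound on the number of values. Indeed, let $\mathbf M$ have the Aubin property and a localization with finite values. Take $a$ so small that $\mathbf M(\bar y)\cap\mathbb B_{3a}(\bar x)=\{\bar x\}$, and put $U_0=\mathbb B_a(\bar x)$, $V_0=\mathbb B_{a/(4\gamma)}(\bar y)$. For small $a$, the sets $\mathbf M(y)\cap U_0$, $y\in V_0$, are nonempty and lie in $\mathbb B_{a/4}(\bar x)$, so they form a $\gamma$-Lipschitz localization.

**Definition 2.2.** A metric space $Y$ is *convex* if there are points $c_t(y,z)\in Y$, for $y,z\in Y$ and $t\in[0,1]$, such that $c_0(y,z)=y$, $c_1(y,z)=z$ and
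$$d(c_s(y,z),c_t(y,z))=|s-t|\,d(y,z),\tag{5}$$
$$d(c_t(y,z),c_t(y',z'))\le(1-t)\,d(y,y')+t\,d(z,z'),\tag{6}$$
$$c_t(c_s(y,z),z)=c_{s+t-st}(y,z).\tag{7}$$

The main example is a convex subset of a normed space, with $c_t(y,z)=(1-t)y+tz$. Spaces with a consistent conical bicombing (Descombes and Lang, 2015), such as CAT(0) spaces, also qualify. By (6), balls in a convex space are convex.

**Theorem 2.1.** *Let $X$ be a complete metric space, $Y$ a metric space and $P$ a topological space. Let $h:P\times X\to Y$ be continuous at $(\bar p,\bar x)$, with $\bar y=h(\bar p,\bar x)$ and $\operatorname{lip}_xh(\bar p,\bar x)<\lambda<\gamma^{-1}$. Put*
$$\kappa=(\gamma^{-1}-\lambda)^{-1},\qquad r_{pq}(x)=d(h(p,x),h(q,x)).$$
*Suppose that $\mathbf M:Y\rightrightarrows X$ has a $\gamma$-Lipschitz localization with at most $n$ values around $(\bar y,\bar x)$, and define $\mathbf N$ by (3). Then for every sufficiently small ball $U=\mathbb B_a(\bar x)$, $a>0$, we have $\mathbf N(\bar p)\cap U=\{\bar x\}$, and there is a neighborhood $W$ of $\bar p$ such that the following hold for all $p,q\in W$.*

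(a) *For every integer $j\ge1$ with $(\gamma\lambda)^j<1/3$,*
$$1\le\#(\mathbf N(p)\cap U)\le2^{\,n^j-1}.$$
*Each $x\in\mathbf N(p)\cap U$ is within distance $\kappa\, r_{pq}(x)$ of a point of $\mathbf N(q)\cap U$.*

*Suppose further that the localization is $\gamma$-Lipschitz of multiplicity $n$, with function $m$. Let $\mathbf x(p)$ consist of the points $x\in\mathbf N(p)\cap U$, each taken $m(h(p,x);x)$ times.*

(b) *If $n\gamma\lambda<1$, then $|\mathbf x(p)|=n$ and*
$$\rho(\mathbf x(p),\mathbf x(q))\le\big((n\gamma)^{-1}-\lambda\big)^{-1}\max_{x\in\mathbf x(p)}r_{pq}(x).$$

(c) *If $Y$ is convex, for instance a normed space, then $|\mathbf x(p)|=n$ with no further restriction on $\gamma\lambda$. One can number $\mathbf x(p)=[x_1,\dots,x_n]$ and $\mathbf x(q)=[x_1',\dots,x_n']$ so that, for all $i$,*
$$d(x_i,x_i')\le\min\Big\{\kappa\sup_U r_{pq},\ \frac{e^{2\kappa\lambda}-1}{2\lambda}\,r_{pq}(x_i)\Big\}.\tag{8}$$

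(d) *If $X$ and $Y$ are Hilbert spaces, there is a numbering with $\|x_i-x_i'\|\le\kappa\, r_{pq}(x_i)$ for all $i$.*

For $n=1$, each of (a) and (b) is Theorem 1.1. Part (d) is the estimate (4), with the same constant, for each of the $n$ solutions. Existence and the distance estimate in (a) are known from the Lyusternik–Graves theory; the new assertion there is the upper bound.

The proof rests on six lemmas. The first is the iteration of Nadler (1969).

**Lemma 2.1.** *Let $U$ be complete and let $\Phi:U\rightrightarrows U$ be $k$-Lipschitz with nonempty finite values, $k<1$. If $u\in\Phi(x)$, there is $z\in\Phi(z)$ with*
$$d(u,z)\le\frac{k}{1-k}\,d(x,u),\qquad d(x,z)\le\frac1{1-k}\,d(x,u).$$

*Proof.* Put $x_0=x$, $x_1=u$, and choose $x_{i+1}\in\Phi(x_i)$ with $d(x_i,x_{i+1})\le k\,d(x_{i-1},x_i)$. The sequence converges to a point $z$ satisfying both estimates. Since $d(z,\Phi(z))\le d(z,x_{i+1})+k\,d(x_i,z)\to0$, we have $z\in\Phi(z)$. ■

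The second resembles Kraft's inequality for prefix codes. As in Huffman's construction, the proof merges a pair of points.

**Lemma 2.2.** *Let $S\subset X$ be finite and $k<1/3$. Suppose that to each $x\in S$ corresponds a finite set $E_x\ni x$ with $d(z,E_x)\le k\,d(z,x)$ for all $z\in S$. Then*
$$\sum_{x\in S}2^{1-\#E_x}\le1.$$

*Proof.* We use induction on $\#S$, the case $\#S\le1$ being clear. Let $a,b$ be a closest pair of distinct points of $S$, named so that $\#E_a\le\#E_b$. Choose $u\in E_a$ with $d(b,u)\le k\,d(a,b)$. Then $u\ne a$.

No $z\in S\setminus\{a,b\}$ satisfies $d(z,u)\le k\,d(z,a)$, for otherwise
$$d(z,b)\le k\,d(z,a)+k\,d(a,b)\le k\,d(z,b)+2k\,d(a,b)\le3k\,d(z,b).$$
Hence the hypothesis persists when $b$ is removed from $S$ and $u$ from $E_a$. This doubles the term of $a$ and deletes the term of $b$, so the sum does not decrease. The induction hypothesis now applies. ■

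For $S\subset X$ and $\Phi:S\to X^{(n)}$, let $\operatorname{Fix}\Phi$ be the function $S\ni x\mapsto\Phi(x;x)$. It lists the fixed points of $\Phi$ with their multiplicities.

**Lemma 2.3.** *Let $\Phi:S\to X^{(n)}$ be $k$-Lipschitz, where $S\subset X$.*

(i) *If $\#S=l<\infty$, then $\Phi=[\varphi_1,\dots,\varphi_n]$ with $(l-1)k$-Lipschitz functions $\varphi_i:S\to X$.*

(ii) *If $nk<1$, then $|\operatorname{Fix}\Phi|\le n$, for any $S$.*

*Proof.* (i) Take a spanning tree on $S$ of least total length. Number the points of $\Phi$ at one vertex, and carry the numbering along the edges by optimal matchings. Then each $\varphi_i$ is $k$-Lipschitz on every edge. The path in the tree from $x$ to $z$ has at most $l-1$ edges. None of them is longer than $d(x,z)$, since replacing it by the edge $xz$ would shorten the tree. This proves (i).

(ii) If $|\operatorname{Fix}\Phi|>n$, there is a set of at most $n+1$ fixed points of total multiplicity greater than $n$. Apply (i) on this set. Each $\varphi_i$ has constant $nk<1$, hence at most one fixed point. But the total multiplicity is the number of pairs $(i,x)$ with $\varphi_i(x)=x$, which is therefore at most $n$. ■

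The next lemma is a contraction principle with multiplicities. The argument that excludes a single fixed point when $k<1/2$ appears in Saint Raymond (1994).

**Lemma 2.4.** *Let $U\ne\emptyset$ be complete and let $\Phi,\Psi:U\to U^{(n)}$ be $k$-Lipschitz with $nk<1$. Then $|\operatorname{Fix}\Phi|=|\operatorname{Fix}\Psi|=n$, and*
$$\rho(\operatorname{Fix}\Phi,\operatorname{Fix}\Psi)\le(n^{-1}-k)^{-1}\max_{x\in\operatorname{Fix}\Phi}\rho(\Phi(x),\Psi(x)).\tag{9}$$

*Proof.* By Lemmas 2.1 and 2.3, $1\le|\operatorname{Fix}\Phi|\le n$. Suppose that $|\operatorname{Fix}\Phi|\le n-1$. Then $n\ge2$ and $k<1/2$. Let $S$ be the set of fixed points, so $\#S\le n-1$. By Lemma 2.3(i), $\Phi$ splits on $S$ into $n$ functions with Lipschitz constant $c=(n-2)k$. One of them, $\varphi$, has no fixed point.

Put $\theta=k/(1-k)<1$. For each $x\in S$, Lemma 2.1 gives $\pi(x)\in S$ with
$$d(\varphi(x),\pi(x))\le\theta\,d(x,\varphi(x)).$$
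Since $\varphi(x)\ne x$, this forces $\pi(x)\ne x$. The map $\pi$ of the finite set $S$ therefore has a cycle $Z$ of diameter $D>0$. Let $e=\max_{x\in Z}d(\varphi(x),\pi(x))$.

Every $x\in Z$ equals $\pi(x')$ for some $x'\in Z$, so
$$d(x,\varphi(x))\le d(\pi(x'),\varphi(x'))+d(\varphi(x'),\varphi(x))\le e+cD.$$
Thus $e\le\theta(e+cD)$, that is, $(1-2k)e\le kcD$. Also, for $x',z'\in Z$ we have $d(\pi(x'),\pi(z'))\le2e+cD$, whence $D\le2e+cD$. Together these inequalities give $(1-2k)D\le cD$. This means $nk\ge1$, a contradiction. The same argument applies to $\Psi$.

To prove (9), write $\operatorname{Fix}\Phi=[a_1,\dots,a_n]$ and $\operatorname{Fix}\Psi=[b_1,\dots,b_n]$. Let $R>0$ be their matching distance and $\varepsilon$ the maximum in (9). No matching uses only pairs at distance less than $R$. By Hall's marriage theorem, there are index sets $I,J$ with
$$\#I+\#J>n,\qquad d(a_i,b_j)\ge R\quad\text{for } i\in I,\ j\in J.$$
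The sets $A'=\{a_i\mid i\in I\}$ and $B'=\{b_j\mid j\in J\}$ are disjoint. Define $\Theta=\Phi$ on $A'$ and $\Theta=\Psi$ on $B'$. For $a\in A'$ and $b\in B'$,
$$\rho(\Theta(a),\Theta(b))\le\varepsilon+k\,d(a,b)\le(k+\varepsilon/R)\,d(a,b).$$
So $\Theta$ is $(k+\varepsilon/R)$-Lipschitz, while $|\operatorname{Fix}\Theta|\ge\#I+\#J>n$. Lemma 2.3(ii) yields $k+\varepsilon/R\ge1/n$, which is (9). ■

The last two lemmas remove the factor $n$ in the convex case. In both, $U\neq\emptyset$ is complete, $V$ is a metric space, $m:V\to U^{(n)}$ is $\gamma$-Lipschitz, $0<\gamma\lambda<1$, and $\kappa=(\gamma^{-1}-\lambda)^{-1}$. For $g:U\to V$ we write $\mathcal S(g)=\operatorname{Fix}(m\circ g)$.

**Lemma 2.5.** *Let $g_\tau:U\to V$, $\tau\in[0,1]$, be $\lambda$-Lipschitz, with*
$$d(g_\tau(x),g_\sigma(x))\le|\tau-\sigma|\,r(x)$$
*for a $2\lambda$-Lipschitz function $r\ge0$. Suppose that $\tau\mapsto\mathcal S(g_\tau)$ is a continuous path in $U^{(n)}$. Then $\mathcal S(g_0)$ and $\mathcal S(g_1)$ can be numbered so that (8) holds with $r$ in place of $r_{pq}$.*

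*Proof.* Fix $\tau$. Choose $\eta>0$ such that each $x\in\mathcal S(g_\tau)$ is at distance greater than $2\eta$ from every other point of $m(g_\tau(x))$. For $\sigma$ close to $\tau$ we have $\rho(\mathcal S(g_\tau),\mathcal S(g_\sigma))<\eta$. If $x,x'$ are paired by an optimal matching, then $x$ is the point of $m(g_\tau(x))$ nearest to $x'$. Since $x'\in m(g_\sigma(x'))$,
$$d(x,x')\le\gamma\,d(g_\tau(x),g_\sigma(x'))\le\gamma|\tau-\sigma|\,r(x)+\gamma\lambda\,d(x,x').$$
Hence
$$d(x,x')\le\kappa|\tau-\sigma|\,r(x).\tag{10}$$

By Cousin's covering lemma, $[0,1]$ has partitions of arbitrarily small mesh such that (10) applies on each subinterval, with one of its endpoints in the role of $\tau$. Let $\Delta_1,\dots,\Delta_L$ be the lengths of the subintervals. Composing the matchings produces $n$ chains $x^0,\dots,x^L$ that match $\mathcal S(g_0)$ with $\mathcal S(g_1)$ and satisfy
$$d(x^{l-1},x^l)\le\kappa\Delta_l\max\{r(x^{l-1}),r(x^l)\}.$$
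Summation gives $d(x^0,x^L)\le\kappa\sup r$.

Next put $w_l=r(x^0)+2\lambda\sum_{j\le l}d(x^{j-1},x^j)$. Then $r(x^j)\le w_l$ for $j\le l$, so $w_l-w_{l-1}\le2\kappa\lambda\Delta_lw_l$. For small mesh it follows that
$$2\lambda\,d(x^0,x^L)\le w_L-w_0\le r(x^0)\Big(\prod_{l}(1-2\kappa\lambda\Delta_l)^{-1}-1\Big).$$
The product tends to $e^{2\kappa\lambda}$ as the mesh tends to zero. There are finitely many matchings, so one of them occurs for arbitrarily small mesh. It satisfies (8). ■

**Lemma 2.6.** *If $V$ is convex, then $|\mathcal S(g)|=n$ for every $\lambda$-Lipschitz $g:U\to V$. On the set of these functions, $\mathcal S$ is Lipschitz with respect to the (possibly infinite) uniform distance.*

*Proof.* For such $g$, and for $z\in V$ and $t\in[0,1]$, define
$$m_t^g(z)=\mathcal S\big(c_t(z,g(\cdot))\big).$$
Then $m_0^g=m$ and $m_1^g(z)=\mathcal S(g)$. Fix an integer $L>n\kappa\lambda$. We prove the following by induction for $t=0,1/L,\dots,1$:

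(A) the function $(g,z)\mapsto m_t^g(z)$ takes values in $U^{(n)}$ and is Lipschitz;

(B) for each $g$, the function $m_t^g$ is $(1-t)\kappa$-Lipschitz.

Both hold at $t=0$, as $\gamma\le\kappa$. Assume them for some $t<1$, and put $t'=t+1/L$ and $s=(t'-t)/(1-t)$. By (7),
$$m_{t'}^g(z;x)=m\big(c_t(c_s(z,g(x)),g(x));x\big)=m_t^g\big(c_s(z,g(x));x\big).$$
In other words,
$$m_{t'}^g(z)=\operatorname{Fix}\Phi_{g,z},\qquad\text{where }\ \Phi_{g,z}(x)=m_t^g(c_s(z,g(x))).$$
By (B) and (6), $\Phi_{g,z}$ has Lipschitz constant $(1-t)\kappa s\lambda=\kappa\lambda/L<1/n$. By (A) and (6), $\Phi_{g,z}(x)$ is Lipschitz in $(g,z)$, uniformly in $x$. Lemma 2.4 therefore gives (A) at $t'$.

For $z,z'\in V$, consider the $\lambda$-Lipschitz functions $g_\tau(x)=c_{t'}(c_\tau(z,z'),g(x))$. The path $\mathcal S(g_\tau)=m_{t'}^g(c_\tau(z,z'))$ is continuous by (A) at $t'$. By (5) and (6), Lemma 2.5 applies with the constant function $r=(1-t')d(z,z')$, and gives (B) at $t'$.

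Assertion (A) at $t=1$ is the lemma. ■

*Proof of Theorem 2.1.* Let $U_0,V_0$ be as in Definition 2.1. Take $a>0$ so small that $U=\mathbb B_a(\bar x)\subset U_0$, that $V:=\mathbb B_{a/\gamma}(\bar y)\subset V_0$, and that $h(p,\cdot)$ is $\lambda$-Lipschitz on $U$ for all $p$ in a neighborhood $W$ of $\bar p$. Shrink $W$ so that $d(h(p,\bar x),\bar y)\le a/\kappa$ on $W$. Then $h(p,U)\subset V$ for $p\in W$.

For $y\in V$, the set $\mathbf M(y)\cap U_0$ lies within $\gamma\, d(y,\bar y)\le a$ of $\bar x$, so it equals $\mathbf M(y)\cap U$. Thus
$$\Phi_p(x):=\mathbf M(h(p,x))\cap U$$
is a $k$-Lipschitz mapping of the complete space $U$ into itself, with $k=\gamma\lambda$ and at most $n$ values. Its set of fixed points is $\mathbf N(p)\cap U$. A fixed point $x$ of $\Phi_{\bar p}$ satisfies $d(x,\bar x)\le k\,d(x,\bar x)$, so $\mathbf N(\bar p)\cap U=\{\bar x\}$.

(a) Existence follows from Lemma 2.1. If $x\in\Phi_p(x)$, there is $u\in\Phi_q(x)$ with $d(x,u)\le\gamma\, r_{pq}(x)$, and the same lemma gives the distance estimate.

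The iterate $\Phi_p^j$ is $k^j$-Lipschitz, has at most $n^j$ values, and fixes every fixed point of $\Phi_p$. Lemma 2.2, applied to a finite set $S\subset\mathbf N(p)\cap U$ with $E_x=\Phi_p^j(x)$, gives $\#S\le2^{n^j-1}$.

(b) Now $m$ maps $V$ into $U^{(n)}$, and $\mathbf x(p)=\mathcal S(h(p,\cdot))$. Apply Lemma 2.4 to $m\circ h(p,\cdot)$ and $m\circ h(q,\cdot)$, whose values at $x$ are at distance at most $\gamma\, r_{pq}(x)$.

(c) The ball $V$ is convex, so $|\mathbf x(p)|=n$ by Lemma 2.6. The functions $g_\tau(x)=c_\tau(h(p,x),h(q,x))$ are $\lambda$-Lipschitz by (6), and
$$d(g_\tau(x),g_\sigma(x))=|\tau-\sigma|\,r_{pq}(x).$$
The function $r_{pq}$ is bounded and $2\lambda$-Lipschitz on $U$. By Lemma 2.6 the path $\mathcal S(g_\tau)$ is continuous, and Lemma 2.5 gives (8).

(d) Write $\mathbf x(p)=[a_1,\dots,a_n]$ and $\mathbf x(q)=[b_1,\dots,b_n]$. If there is no such numbering, Hall's theorem gives $I,J$ with $\#I+\#J>n$ and
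$$\|a_i-b_j\|>\kappa\, r_{pq}(a_i)\quad\text{for } i\in I,\ j\in J.$$
Define $g(a_i)=h(p,a_i)$ for $i\in I$ and $g(b_j)=h(q,b_j)$ for $j\in J$. Then
$$\|g(a_i)-g(b_j)\|\le r_{pq}(a_i)+\lambda\|a_i-b_j\|<\gamma^{-1}\|a_i-b_j\|.$$
As its domain is finite, $g$ has a Lipschitz constant $\lambda'\in(0,\gamma^{-1})$. Extend $g$ to $U$ with the same constant by Kirszbraun's theorem, and compose it with the projection onto $V$. The resulting function has $|\mathcal S(g)|\ge\#I+\#J>n$, contrary to Lemma 2.6 with $\lambda'$ in place of $\lambda$. ■

Taking $U=V$ and $g$ the identity in Lemma 2.6 gives a global statement.

**Corollary 2.1.** *If $U$ is a nonempty closed convex subset of a Banach space, every function $U\to U^{(n)}$ with Lipschitz constant less than $1$ has exactly $n$ fixed points, counted with multiplicity.*

Three examples show what cannot be improved in Theorem 2.1. We do not claim optimality of the bound in (a) for $j>1$, of the Lipschitz constant in (b), or of the second constant in (8).

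**Example 2.1** (the threshold in (b)). We use the linear $n$-valued maps of the circle; see Brown (2006). Let $n\ge2$, let $\mathbb T=\mathbb R/\mathbb Z$ carry its arc metric, and let $T=\{2^{-j}\mid j\ge1\}$.

Let $X=\{o\}\cup(T\times\mathbb T)$. Two points $(t,\alpha)$ and $(t,\beta)$ of one circle are at distance $t\,d(\alpha,\beta)$. Points of different circles, with indices $t$ and $s$, are at distance $t+s$, and $d((t,\alpha),o)=t$. This space is compact. Let $Y$ be the same set, with the last two kinds of distance multiplied by $n$. Put
$$\mathbf M(o)=\{o\},\qquad\mathbf M(t,\alpha)=\{(t,\beta)\mid n\beta=\alpha\}.$$
This mapping is Lipschitz of multiplicity $n$, with $\gamma=1/n$.

Let $P=\{0\}\cup T$ and $h(0,\cdot)=o$. Fix a sign, put $h(t,(t,\beta))=(t,\pm\beta)$, and put $h(t,x)=(t,0)$ for all other $x$. Then $h$ is continuous at $(0,o)$ and $1$-Lipschitz in $x$. The set $\mathbf N(t)$ is given by $n\beta=\pm\beta$, so it consists of $n\mp1$ points, each of multiplicity one.

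Any $\lambda\in(1,n)$ is admissible. Thus the number $1$ in the condition $n\gamma\lambda<1$ cannot be increased, and convexity cannot be omitted from (c).

**Example 2.2** (the bound $2^{n-1}$). For $0<k<1$, call $\Psi:\mathbb R\rightrightarrows\mathbb R$ an *$(n,k)$-model* if it is $k$-Lipschitz, has between $1$ and $n$ values at each point, and equals $\{0\}$ outside a bounded set. The rescaling $x\mapsto\varepsilon\Psi(x/\varepsilon)$ preserves $n$, $k$ and the number of fixed points. So we may always assume that $\Psi(x)=\{0\}$ for $|x|\ge1/4$, and then all values lie in $[-k/4,k/4]$.

Let $b$ be a $k$-Lipschitz function with compact support, equal to $1$ on $[3/4,5/4]$. Then
$$x\mapsto\Psi(x)\cup\big(b(x)+\Psi(x-1)\big)$$
is an $(n+1,k)$-model, because at each $x$ one of the two sets is a singleton and $b$ is constant where $\Psi(x-1)$ varies. It has at least twice as many fixed points as $\Psi$. Starting from $\Psi\equiv\{0\}$, we obtain $(n,k)$-models with at least $2^{n-1}$ fixed points.

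Let $p_j=2^{-j}$ and let $\Psi_j$ be such a model with $k=p_j$. Put $\mathbf M(y)=\Psi_j(y/p_j-1)$ on the disjoint intervals $|y-p_j|\le p_j/4$, and $\mathbf M(y)=\{0\}$ elsewhere. Then $\mathbf M$ is $1$-Lipschitz with at most $n$ values. For $h(p,x)=p(1+x)$ we have $\operatorname{lip}_xh(0,0)=0$, and $\mathbf N(p_j)$ contains the fixed points of $\Psi_j$, which tend to $0$.

Hence the bound $2^{n-1}$ is attained with $X=Y=P=\mathbb R$ and polynomial $h$. In particular, for $n\ge3$ the multiplicities are needed in (b) and (c).

**Example 2.3** (the number $1/3$). Let $\operatorname{fr}$ denote the fractional part, let $0<k<1$, and let $\delta>0$ be small. On $[0,1]$ put
$$\Psi(x)=kx+(1-k)\Big\{0,\ 1,\ \operatorname{fr}\Big(\delta-\frac{2kx}{1-k}\Big)\Big\}.$$
The third branch has slope $-k$ and jumps only between the other two, so $\Psi$ is $k$-Lipschitz. Extend it to a $(3,k)$-model by shrinking $\Psi(0)$ and $\Psi(1)$ linearly to $\{0\}$.

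Its fixed points include $0$, $1$, and all $x\in(0,1)$ for which $x(1+k)/(1-k)-\delta$ is an integer. These number $2+\lceil(1+k)/(1-k)\rceil$. Rescale $\Psi$ as in Example 2.2, put $\mathbf M(y)=p_j\Psi(y/p_j-1)$ for $|y-p_j|\le p_j/4$ and $\mathbf M(y)=\{0\}$ elsewhere, and take $h(p,x)=p+x$.

Now $\gamma=k$, any $\lambda\in(1,1/k)$ is admissible, and $\mathbf N(p_j)$ has at least that many points near $0$. For $k>1/3$ there are at least five. So, for $n=3$, the number $1/3$ in (a) cannot be increased, and no bound independent of $\gamma\lambda$ is valid.

## 3. Generalized equations

Theorem 2.1 gives Robinson's theorem with multiplicities, in which the normal cone mapping may be replaced by any set-valued mapping.

**Theorem 3.1.** *Let $X$ be a complete metric space, $Y$ a normed space and $P$ a topological space. Let $F:X\rightrightarrows Y$ and $f:P\times X\to Y$ satisfy $0\in f(\bar p,\bar x)+F(\bar x)$, with $f(\cdot,\bar x)$ continuous at $\bar p$. Let $g:X\to Y$ satisfy $g(\bar x)=f(\bar p,\bar x)$ and $\operatorname{lip}_x(f-g)(\bar p,\bar x)=0$.*

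*Suppose that $(g+F)^{-1}$ has an $L$-Lipschitz localization of multiplicity $n$ around $(0,\bar x)$, with $L>0$. Then for every $\varepsilon>0$ there are neighborhoods $U$ of $\bar x$ and $W$ of $\bar p$ such that, for $p\in W$, the inclusion*
$$f(p,x)+F(x)\ni0$$
*has exactly $n$ solutions in $U$, counted with multiplicity. For any $p,q\in W$, the solutions $x_i$ for $p$ and $x_i'$ for $q$ can be numbered so that*
$$d(x_i,x_i')\le(L+\varepsilon)\,\|f(p,x_i)-f(q,x_i)\|,\qquad i=1,\dots,n.\tag{11}$$
*If the localization is only Lipschitz with at most $n$ values, then for suitable $U$ and $W$ there are between $1$ and $2^{n-1}$ solutions in $U$ for each $p\in W$.*

*Proof.* Take $\mathbf M=(g+F)^{-1}$, $h=g-f$ and $\gamma=L$. Then $h$ is continuous at $(\bar p,\bar x)$, $\mathbf N$ is the solution mapping, and every small $\lambda>0$ is admissible. Since $(e^{2\kappa\lambda}-1)/(2\lambda)\to L$ as $\lambda\to0$, the assertions follow from parts (c) and (a) of Theorem 2.1. ■

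The choice $h(p,x)=p-G(x)$ in part (c) gives the inverse function version.

**Corollary 3.1.** *With $X$ and $Y$ as above, let $F^{-1}$ have a $\gamma$-Lipschitz localization of multiplicity $n$ around $(\bar y,\bar x)$. Let $G:X\to Y$ be $\lambda'$-Lipschitz near $\bar x$, where $\lambda'<\lambda<\gamma^{-1}$. Then $(F+G)^{-1}$ has a $(\gamma^{-1}-\lambda)^{-1}$-Lipschitz localization of multiplicity $n$ around $(\bar y+G(\bar x),\bar x)$.*

In many problems the multiplicities need not be supplied in advance. To see this we use the classical theorem of Černavskii and Väisälä: the local degrees of a continuous, open, finite-to-one map from a domain in $\mathbb R^l$ to $\mathbb R^l$ are all positive or all negative. See Väisälä (1966) and Rickman (1993, Section I.4); the case $l=1$ is elementary.

**Theorem 3.2.** *Let $X$ and $Y$ be Banach spaces and $F:X\rightrightarrows Y$. Suppose that, around $(\bar y,\bar x)$, the mapping $F^{-1}$ has the Aubin property with constant $\gamma>0$ and a localization with finite values. Suppose also that, for some bounded linear operator $K$ of finite rank, $(F+K)^{-1}$ has a single-valued Lipschitz localization around $(\bar y+K\bar x,\bar x)$. Then, for some $n$, $F^{-1}$ has a $\gamma$-Lipschitz localization of multiplicity $n$ around $(\bar y,\bar x)$.*

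*Proof.* We may assume that $\bar x=0$, $\bar y=0$ and $K\ne0$. As noted after Definition 2.1, there is a $\gamma$-Lipschitz localization $M(y)=F^{-1}(y)\cap U_0$, $y\in V_0$, with nonempty finite values and $M(0)=\{0\}$.

Let $\psi(w)$ be the only point of $(F+K)^{-1}(w)$ in an open neighborhood $U_1$ of $0$, for $w$ in an open neighborhood $\Omega$ of $0$. Put $T(w)=w-K\psi(w)$. Shrink $\Omega$ so that $\psi$ is Lipschitz on $\Omega$, $\psi(\Omega)\subset U_0$ and $T(\Omega)\subset\operatorname{int}V_0$. Then
$$\psi(w)\in M(T(w)),\qquad w=T(w)+K\psi(w)\qquad(w\in\Omega).$$
Conversely, if $x\in M(y)\cap U_1$ and $y+Kx\in\Omega$, then $\psi(y+Kx)=x$ and $T(y+Kx)=y$.

The first relations show that $T$ is finite-to-one. It is also open. Indeed, for $y'$ near $T(w)$ there is $x'\in M(y')$ near $\psi(w)$, and then $y'+Kx'$ is a preimage of $y'$ near $w$.

Let $E$ be the range of $K$. Choose open balls $B\subset E$ and $V\subset V_0$, centered at $0$, such that $V+\overline B\subset\Omega$, and such that $M(y)\subset U_1$ and $KM(y)\subset B$ for $y\in V$. Define
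$$T_y:\overline B\to E,\qquad T_y(e)=T(y+e)-y=e-K\psi(y+e).$$
Since $T$ maps each coset of $E$ into itself, $T_y$ is open and finite-to-one on $B$. Its zeros correspond bijectively to the points $x\in M(y)$ through $e=Kx$ and $x=\psi(y+e)$. None lies on $\partial B$, so $n:=|\deg(T_y,B,0)|$ does not depend on $y\in V$.

For $x\in M(y)$, let $m(y;x)$ be the absolute value of the local degree of $T_y$ at $Kx$. By the theorem quoted above, these numbers are positive and sum to $n$. The degrees on small disjoint balls around the zeros of $T_y$ do not change when $y$ is slightly perturbed. As $\psi$ is continuous, it follows that $m:V\to X^{(n)}$ is continuous.

Fix $y\in V$. For $y'$ near $y$, an optimal matching pairs each point of $m(y')$ with the nearest point of $M(y)$. Hence $\rho(m(y),m(y'))\le\gamma\|y-y'\|$ for such $y'$. Applying Cousin's lemma along segments shows that $m$ is $\gamma$-Lipschitz on $V$. ■

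**Corollary 3.2.** *Consider (1) in a Hilbert space, under (R1). Suppose that $A=\nabla_xf(\bar p,\bar x)$ is the sum of a coercive and a compact operator, which is no restriction in finite dimensions. Suppose that, around $(0,\bar x)$, the inverse of (2) has the Aubin property with constant $L>0$ and a localization with finite values. Then, for some $n$, the variational inequality (1) has exactly $n$ solutions near $\bar x$, counted with multiplicity, for all $p$ near $\bar p$, and (11) holds as in Theorem 3.1.*

*If $C$ is a semialgebraic closed convex subset of $\mathbb R^l$, the assumption of finite values may be omitted.*

*Proof.* Let $F_0$ be the mapping (2). Approximating the compact part of $A$, we find $K$ of finite rank such that $A+K$ is coercive. By the Lions–Stampacchia theorem, $\psi=(F_0+K)^{-1}$ is an everywhere defined Lipschitz function. Apply Theorem 3.2 to $F_0$, and then Theorem 3.1 with $F=N_C$ and $g$ the affine part of (2).

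In the semialgebraic case, $T(w)=w-K\psi(w)$ is continuous and semialgebraic. The Aubin property makes it open near $K\bar x$, by the argument in the preceding proof. A continuous, open, semialgebraic map from a domain in $\mathbb R^l$ to $\mathbb R^l$ has finite fibers; see Ouyang and Milzarek (2026, Theorem 2.3), where the result is credited to Dinh and Pham. Every $x\in F_0^{-1}(y)$ equals $\psi(w)$ with $w=y+Kx$ and $T(w)=y$. Hence $F_0^{-1}$ has a localization with finite values. ■

Corollary 3.2 covers the semialgebraic example of Ma and Sun, for which (R2) fails.

## References

Brown, R. F. (2006) Fixed points of $n$-valued multimaps of the circle. *Bull. Pol. Acad. Sci. Math.* **54**, 153–162.

Cibulka, R. and Dontchev, A. L. (2016) A nonsmooth Robinson's inverse function theorem in Banach spaces. *Math. Programming* **156**, 257–270.

De Lellis, C. and Spadaro, E. N. (2011) $Q$-valued functions revisited. *Mem. Amer. Math. Soc.* **211**, no. 991.

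Descombes, D. and Lang, U. (2015) Convex geodesic bicombings and hyperbolicity. *Geom. Dedicata* **177**, 367–384.

Dontchev, A. L. (2003) Robinson's implicit function theorem. *Control and Cybernetics* **32**, no. 3.

Dontchev, A. L. and Hager, W. W. (1994) An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc.* **121**, 481–489.

Dontchev, A. L. and Rockafellar, R. T. (1996) Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6**, 1087–1105.

Dontchev, A. L. and Rockafellar, R. T. (2014) *Implicit Functions and Solution Mappings*, 2nd ed. Springer, New York.

Ioffe, A. D. (2015) Metric regularity. Theory and applications – a survey. arXiv:1505.07920.

Izmailov, A. F. (2014) Strongly regular nonsmooth generalized equations. *Math. Programming* **147**, 581–590.

Jerrard, R. (1975) Homology with multiple-valued functions applied to fixed points. *Trans. Amer. Math. Soc.* **213**, 407–427.

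Klatte, D. and Kummer, B. (2002) *Nonsmooth Equations in Optimization*. Kluwer, Dordrecht.

Lim, T.-C. (1985) On fixed point stability for set-valued contractive mappings with applications to generalized differential equations. *J. Math. Anal. Appl.* **110**, 436–441.

Ma, J. and Sun, D. (2026) The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194, version of August 2026.

Maxwell, C. N. (1957) Fixed points of symmetric product mappings. *Proc. Amer. Math. Soc.* **8**, 808–815.

Nadler, S. B. (1969) Multi-valued contraction mappings. *Pacific J. Math.* **30**, 475–488.

Ouyang, W. and Milzarek, A. (2026) From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.

Rickman, S. (1993) *Quasiregular Mappings*. Springer, Berlin.

Robinson, S. M. (1980) Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62.

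Saint Raymond, J. (1994) Multivalued contractions. *Set-Valued Anal.* **2**, 559–571.

Schirmer, H. (1970) Properties of the fixed point set of contractive multi-functions. *Canad. Math. Bull.* **13**, 169–173.

Stouti, A. and Maaden, A. (2007) Fixed points theorems for $n$-valued multifunctions. *Acta Math. Acad. Paedagog. Nyházi.* **23**, 39–45.

Väisälä, J. (1966) Discrete open mappings on manifolds. *Ann. Acad. Sci. Fenn. Ser. A I* **392**.
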